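# DIFFERENTIABILITY OF THE CONTROL-TO-STATE MAP FOR NONLOCAL RADIATION WITH INTEGRABLE HEAT SOURCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three-dimensional stationary heat equation with nonlocal diffuse-gray radiation in a Lipschitz cavity. Conductivity and emissivity are measurable, bounded, and bounded away from zero. We prove unique solvability for all integrable data. At every state that does not vanish identically on the outer boundary, the solution operator is Hadamard differentiable from $L^1$ to $W^{1,q}$, $q<3/2$. At these states it is continuously Fréchet differentiable from $L^p$ to $W^{1,q}$ for $p>1$, and from $L^p$ to $H^1$ for $p\ge 9/7$. Counterexamples show that both ranges of $p$ are optimal under our assumptions. For $C^1$ cavities, the second range extends to $p>6/5$. First order optimality conditions follow for problems with unbounded states.

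**Key words.** Optimal control, nonlocal radiation, integrable data, supercritical nonlinearity, uniform integrability

**AMS subject classifications.** 49K20, 35J65, 49J50, 80M50

## 1. Introduction

In the sublimation growth of crystals, a heated solid crucible $\Omega_s$ encloses a transparent cavity $\Omega_g$. The cavity wall $\Gamma_{\rm r}$ exchanges radiation with itself, and the outer boundary $\Gamma_0$ radiates into surroundings of temperature $y_0$. Choosing the heat source $u$ so that the temperature gradient in the cavity approaches a field $z$ leads to

$$
\text{(P)}\quad
\begin{cases}
\text{minimize}\quad J(y,u)=\dfrac1r\displaystyle\int_{\Omega_g}|\nabla y-z|^r\,dx+\dfrac\nu p\int_{\Omega_s}|u|^p\,dx\quad\text{subject to}\\[2mm]
-\operatorname{div}(\kappa_s\nabla y)=u\ \text{ in }\Omega_s,\qquad -\operatorname{div}(\kappa_g\nabla y)=0\ \text{ in }\Omega_g,\\
\kappa_g(\partial_ny)_g-\kappa_s(\partial_ny)_s=G(\sigma|y|^3y)\ \text{ on }\Gamma_{\rm r},\\
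\kappa_s\partial_ny+\varepsilon\sigma|y|^3y=\varepsilon\sigma y_0^4\ \text{ on }\Gamma_0,\qquad u_a\le u\le u_b .
\end{cases}
$$

Here $n$ is the outer normal of $\Omega_s$, and $G$ is the nonlocal operator recalled in Section 3.1.

Meyer, Philip, and Tröltzsch [10] introduced (P) with $p=r=2$. Their central result [10, Theorem 7.1] is the Fréchet differentiability of the control-to-state map from $L^2(\Omega_s)$ to $H^1(\Omega)\cap L^\infty(\Omega)$. It assumes a piecewise $C^{1,\delta}$ wall, nonnegative controls, a uniformly positive $y_0\in L^{16}(\Gamma_0)$, and that $1$ is not an eigenvalue of a certain operator depending on the state. State constraints were added by Meyer and Yousept [11]. Druet, Klein, Sprekels, Tröltzsch, and Yousept [6] treated induction heating and, for continuous temperatures in a smoother setting, solved the linearized equation without an eigenvalue hypothesis. We therefore do not claim the removal of that hypothesis for bounded states as new.

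For the state equation itself, we refer to Tiihonen [13], Laitinen and Tiihonen [9], and Amosov [1]. The work closest to ours is that of Druet [5], who proved existence for sources in $L^p$, $p>1$, and, under additional assumptions that make the view factor operator compact, for $p=1$. This compactness fails on polyhedra [7].

The control results above concern bounded temperatures. Our main result, Theorem 7.1, covers all exponents down to $p=1$. It requires no sign or eigenvalue condition. We only assume that the state does not vanish identically on $\Gamma_0$. This condition is necessary, and it is automatic when the total supplied power is nonzero, as in [10]. Under this condition, and with $q<3/2$, we obtain:

| Sources | Cavity | State space | Solution operator |
|---|---|---|---|
| $L^1$ | Lipschitz | $W^{1,q}$ | Hadamard, but nowhere Fréchet differentiable |
| $L^p,\ p>1$ | Lipschitz | $W^{1,q}$ | $C^1$ |
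| $L^p,\ p\ge9/7$ | Lipschitz | $H^1$ | $C^1$ |
| $L^p,\ p>3/2$ | Lipschitz | $H^1\cap L^\infty$ | $C^1$ |
| $L^p,\ p>6/5$ | $C^1$ | $H^1$ | $C^1$; Hadamard differentiable for $p=6/5$ |

For $p<9/7$ the boundary nonlinearity is supercritical, and the linearized operator need not be bounded on $H^1$. We construct a cubic cavity, with a nonconstant conductivity and a control not restricted in sign, in which differentiability into $H^1$ fails for all $p<9/7$. To our knowledge, the differentiability results for unbounded states, the counterexamples, and the $L^1$ well-posedness on Lipschitz cavities are new.

The proofs rest on the fact that a fixed fraction of the radiation leaving any wall point travels at least a fixed distance. A related Döblin condition was proved for stochastic billiards by Comets, Popov, Schütz, and Vachkovskaia [3]. We use this fact to exclude concentration of the emitted energy. We also use Stampacchia's duality method [12], the $L^1$ test functions of Brezis and Strauss [2], and a logarithmic estimate of the kind known for noncoercive equations [4].

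Section 2 fixes the assumptions, and Section 3 provides estimates common to the state equation and its linearization. Sections 4 and 5 deal with the state equation and the existence of optimal controls. The linearized equation is solved in Section 6. Differentiability and optimality conditions follow in Section 7, and Section 8 contains the counterexamples.

## 2. The mathematical setting

Conditions (A1) and (A2) are assumed everywhere, and (A3) whenever (P) is considered.

**(A1)** $\Omega$ and $\Omega_g$ are bounded domains in $\mathbb R^3$, each locally the epigraph of a Lipschitz function, with $\overline\Omega_g\subset\Omega$. We set $\Omega_s=\Omega\setminus\overline\Omega_g$, $\Gamma_0=\partial\Omega$, $\Gamma_{\rm r}=\partial\Omega_g$, and $\Gamma=\Gamma_0\cup\Gamma_{\rm r}$.

**(A2)** The constant $\sigma$ is positive. The conductivity $\kappa\in L^\infty(\Omega)$, with restrictions $\kappa_s$ and $\kappa_g$, satisfies $\kappa\ge\kappa_{\min}>0$. The emissivity is measurable with $0<\varepsilon_{\min}\le\varepsilon\le1$ on $\Gamma$.

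**(A3)** We have $\nu>0$, $p\le 2$, and $z\in L^r(\Omega_g)^3$. The bounds $u_a,u_b$ are measurable, possibly infinite, and $U_{ad}=\{u\in L^p(\Omega_s):u_a\le u\le u_b\}$ is nonempty. One of the following holds:

- (C1) $p>1$, $1<r<3/2$, and $y_0\in L^4(\Gamma_0)$;
- (C2) $p\ge9/7$, $r=2$, and $y_0\in L^6(\Gamma_0)$;
- (C3) $\Gamma_{\rm r}$ is of class $C^1$, $p\ge6/5$, $r=2$, and $y_0\in L^{16/3}(\Gamma_0)$.

NOTATION. Let $m$ be the sum of Lebesgue measure on $\Omega$ and surface measure on $\Gamma$. Sobolev functions are defined $m$-a.e. by means of their traces. The data spaces are

$$X_p=L^p(\Omega)\times L^{2p/(3-p)}(\Gamma)\quad(1\le p\le2),\qquad X=X_1=L^1(m).$$

Functions given only on a part of $\Omega$ or of $\Gamma$ are extended by zero. We write $\|\cdot\|_1$ for the norm of $X$, and $\tau y=(0,y|_\Gamma)$. The datum belonging to a control is $f(u)=(u,\varepsilon\sigma y_0^4\mathbf 1_{\Gamma_0})$, so the setting of [10] corresponds to $X_2$. Note that $X_{6/5}\subset H^1(\Omega)^*$.

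We put $V^\infty=H^1(\Omega)\cap L^\infty(\Omega)$ and

$$b(s)=\varepsilon\sigma|s|^3s,\qquad T_ks=\max\{-k,\min\{s,k\}\},\qquad Z_ks=(|s|-k)^+ .$$

Sobolev norms refer to $\Omega$, and $c$ is a generic positive constant. Unless stated otherwise, $q\in(1,3/2)$ is arbitrary.

## 3. Auxiliary results

We first split off the short-range part of the radiation operator. We then define solutions for integrable data and prove Lemma 3.6, which serves both the semilinear and the linearized equation.

### 3.1. The nonlocal radiation operator

On $\Gamma_{\rm r}$, let

$$(K\mu)(x)=\int_{\Gamma_{\rm r}}\omega(x,\xi)\mu(\xi)\,ds_\xi,\qquad
\omega(x,\xi)=\Xi(x,\xi)\frac{[n(x)\cdot(\xi-x)]\,[n(\xi)\cdot(x-\xi)]}{\pi|x-\xi|^4}.$$

Here $\Xi(x,\xi)=1$ if the open segment from $x$ to $\xi$ lies in $\Omega_g$, and $\Xi(x,\xi)=0$ otherwise. The kernel is symmetric and nonnegative. Let $K_\delta$ have the kernel $\omega\mathbf 1_{\{|x-\xi|\le\delta\}}$.

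**LEMMA 3.1.** *We have $K1=1$, and there are $\delta>0$ and $\theta\in(0,1)$ with $K_\delta1\le\theta$.*

*Proof.* Let $\Gamma_{\rm r}$ have a tangent plane at $x$. For a unit vector $e$ with $e\cdot n(x)>0$, let $\xi(e)$ be the first point at which the ray $x+te$, $t>0$, leaves $\Omega_g$. The radial projection $\xi\mapsto(\xi-x)/|\xi-x|$ inverts this map and has tangential Jacobian $|n(\xi)\cdot(x-\xi)|/|x-\xi|^3$. For Borel functions $\mu\ge0$, the area formula gives

$$(K\mu)(x)=\frac1\pi\int_{\{e\cdot n(x)>0\}}\mu(\xi(e))\,e\cdot n(x)\,de.\tag{3.1}$$

Hence $K1=1$.

Cover $\Gamma_{\rm r}$ by finitely many charts with Lipschitz constant $L$, and put $2\alpha=(1+L^2)^{-1/2}$. By compactness, there is $\delta>0$ such that each $x$ lies in a chart whose vertical direction $e_0$ satisfies $x+te\in\Omega_g$ for $|e-e_0|<\alpha$ and $0<t\le\delta$. These directions form a cap of area $\pi\alpha^2$, on which $e\cdot n(x)>\alpha$. By (3.1), we may take $\theta=1-\alpha^3$. ∎

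Thus $K$ has norm one on every $L^s(\Gamma_{\rm r})$, $1\le s\le\infty$. By a Neumann series,

$$P:=\varepsilon K\,(I-(1-\varepsilon)K)^{-1}$$

is positive and bounded on these spaces. It satisfies

$$I-P=(I-K)(I-(1-\varepsilon)K)^{-1},\tag{3.2}$$

and the operator in (P) is $Gv=(I-P)(\varepsilon v)$. For $\mu\in L^1(\Gamma)$, we define $P\mu$ by applying $P$ to $\mu|_{\Gamma_{\rm r}}$ and setting $P\mu=0$ on $\Gamma_0$. Parts (i) and (ii) of the next lemma are known for piecewise smooth walls, cf. [5, 9].

**LEMMA 3.2.**

(i) *$\int_\Gamma P\mu\,ds=\int_{\Gamma_{\rm r}}\mu\,ds$ for $\mu\in L^1(\Gamma)$.*

(ii) *If $\Phi,\beta:\mathbb R\to\mathbb R$ are nondecreasing, $\beta$ is bounded, and $\Phi(y)\in L^1(\Gamma_{\rm r})$, then $\int_{\Gamma_{\rm r}}G(\Phi(y))\beta(y)\,ds\ge0$.*

(iii) *There is $M>0$ such that, for $0\le\mu\in L^1(\Gamma)$ and measurable $E\subset\Gamma$,*

$$\int_EP\mu\,ds\le(\theta+M|E|)\,\|\mu\|_1.\tag{3.3}$$

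*Proof.* Part (i) follows from (3.2), symmetry, and $K1=1$.

The operator $v\mapsto P(\varepsilon v)=\sum_{j\ge0}\varepsilon K((1-\varepsilon)K)^j(\varepsilon v)$ has a symmetric nonnegative kernel $\tilde\omega$ and maps $1$ to $\varepsilon$. The integral in (ii) therefore equals

$$\frac12\iint\tilde\omega(x,\xi)\,[\Phi(y(x))-\Phi(y(\xi))]\,[\beta(y(x))-\beta(y(\xi))]\,ds_x\,ds_\xi\ge0 .$$

For (iii), we may assume that $\mu$ vanishes on $\Gamma_0$. Define $P_\delta$ like $P$, with $K_\delta$ in place of $K$, and put $\tilde\mu=(I-(1-\varepsilon)K_\delta)^{-1}\mu\ge\mu$. Then

$$\int(\mu-P_\delta\mu)\,ds=\int(I-K_\delta)\tilde\mu\,ds\ge(1-\theta)\|\mu\|_1,$$

so $\|P_\delta\mu\|_1\le\theta\|\mu\|_1$. Moreover,

$$P-P_\delta=\varepsilon\,(I-K(1-\varepsilon))^{-1}(K-K_\delta)(I-(1-\varepsilon)K_\delta)^{-1}.\tag{3.4}$$

This operator is bounded from $L^1$ to $L^\infty$ for every $\delta>0$, because $K-K_\delta$ has a bounded kernel. ∎

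For $C^1$ walls there is an analogue of (3.3) in the energy norm. For $0\le g\in X$, let

$$[g]=\sup\Big\{\int g|v|\,dm:\ \|v\|_{H^1}\le1\Big\}\in[0,\infty].$$

This quantity is monotone and subadditive in $g$, and $[g]\le c\|g\|_{X_{6/5}}$.

**LEMMA 3.3.** *Let $\Gamma_{\rm r}$ be of class $C^1$. For each $\gamma>0$ there is $c_\gamma$ such that*

$$[\mathbf 1_EP\mu]\le\gamma[\mu]+c_\gamma|E|^{3/4}\|\mu\|_1$$

*for all $0\le\mu\in L^1(\Gamma)$ and all measurable $E\subset\Gamma$.*

*Proof.* Again let $\mu$ vanish on $\Gamma_0$, and put $V\mu(x)=\int_{\Gamma_{\rm r}}|x-\xi|^{-1}\mu(\xi)\,ds_\xi$. By Sobolev extension, $[\mu]$ is comparable to the $H^{-1}(\mathbb R^3)$ norm of $\mu\,ds$. Since $(I-\Delta)^{-1}$ has the kernel $e^{-|x|}/(4\pi|x|)$, it follows that $[\mu]^2$ is comparable to $\int\mu V\mu\,ds$.

Given $\eta\in(0,1)$, choose $\delta$ such that $|n(x)\cdot(\xi-x)|\le\eta|\xi-x|$ for $x,\xi\in\Gamma_{\rm r}$ with $|x-\xi|\le\delta$. The kernel of $K_\delta$ is then at most $\eta^2|x-\xi|^{-2}$, and $K_\delta1\le\eta^2$ by (3.1). For $x^*\ne x$, split the integral at $|\xi-x^*|=|x-x^*|/2$ and use $\int_{\Gamma_{\rm r}\cap B(x^*,t)}|\xi-x^*|^{-1}ds_\xi\le ct$. This gives

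$$K_\delta\big(|\cdot-x^*|^{-1}\big)(x)\le c_1\eta^2|x-x^*|^{-1},$$

with $c_1$ depending only on $\Gamma_{\rm r}$. Hence $VK_\delta\mu\le c_1\eta^2V\mu$.

Let $c_1\eta^2\le1/2$. Since $\mu':=P_\delta\mu\le\sum_{j\ge1}K_\delta^j\mu$, we get $V\mu'\le2c_1\eta^2V\mu$. Using this twice, with the symmetry of $V$, yields $\int\mu'V\mu'\le(2c_1\eta^2)^2\int\mu V\mu$. Thus $[P_\delta\mu]\le\gamma[\mu]$ for small $\eta$. The remainder (3.4) contributes the second term. ∎

### 3.2. Conduction with integrable data

For $g\in H^1(\Omega)^*$, let $Ug\in H^1(\Omega)$ solve

$$\int_\Omega\kappa\nabla Ug\cdot\nabla v\,dx+\int_\Gamma(Ug)v\,ds=\langle g,v\rangle\qquad\forall v\in H^1(\Omega).$$

We use Stampacchia's estimate [12] in the following form:

$$\|Z_kv\|_{H^1}^2\le F\|Z_kv\|_{W^{1,q}}\ \ \forall k\ge k_0
\quad\Longrightarrow\quad\|v\|_{L^\infty}\le k_0+cF.\tag{3.5}$$

Indeed, the hypothesis gives $(l-k)|\{|v|>l\}|^{1/6}\le cF|\{|v|>k\}|^{1/q-1/2}$ for $l>k$, and the iteration lemma of [12] applies because $6(1/q-1/2)>1$.

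By (3.5), $U$ maps $W^{1,q}(\Omega)^*$ boundedly into $V^\infty$. This includes data in $X_p$, $p>3/2$, for a suitable $q$. By symmetry, $U$ extends from bounded data to a bounded operator $X\to W^{1,q}(\Omega)$, and

$$\langle\lambda,Ug\rangle=\int g\,U\lambda\,dm\qquad\forall g\in X,\ \lambda\in W^{1,q}(\Omega)^*.\tag{3.6}$$

**DEFINITION 3.4.** For $y\in W^{1,1}(\Omega)$ and $g\in X$, we write $Ay=g$ if $y=U(g+\tau y)$.

**LEMMA 3.5.**

(i) *If $y\in H^1(\Omega)$, then $Ay=g$ is equivalent to $\int_\Omega\kappa\nabla y\cdot\nabla v\,dx=\int gv\,dm$ for all $v\in V^\infty$.*

(ii) *Let $Ay=g$, let $\beta$ be bounded, nondecreasing, and Lipschitz, and let $B(s)=\int_0^s\sqrt{\beta'}$. Then $B(y)\in H^1(\Omega)$ and*

$$\int_\Omega\kappa|\nabla B(y)|^2dx\le\int g\,\beta(y)\,dm.\tag{3.7}$$

*In particular, $\int g\,dm=0$.*

(iii) *If $g_n\rightharpoonup g$ in $X$, then $Ug_n\to Ug$ in $W^{1,q}(\Omega)$.*

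*Proof.* Let $Ay=g$. Choose bounded $g_n\to g+\tau y$ in $X$, and put $y_n=Ug_n$. Then $y_n\to y$ in $W^{1,q}$, and $y_n$ satisfies the identity in (i) with right-hand side $g_n-\tau y_n\to g$.

Testing with $\beta(y_n)$ and using lower semicontinuity gives (3.7). The choices $\beta=\pm1$ give $\int g\,dm=0$. We also obtain the identity in (i) for smooth $v$ and, if $y\in H^1$, for $v\in V^\infty$ by bounded approximation. Conversely, inserting $v=U\lambda$, $\lambda\in L^\infty(\Omega)$, into that identity and using (3.6) gives $Ay=g$.

In (iii), the sequence is uniformly integrable by the Dunford–Pettis theorem. It therefore lies arbitrarily close in $X$ to bounded subsets of $L^\infty(m)$, which are relatively compact in $H^1(\Omega)^*$. Hence $(Ug_n)$ is relatively compact in $W^{1,q}$, and its weak limit is $Ug$. ∎

### 3.3. Uniform integrability for a general equation

Consider

$$Aw+(I-P)\mu=h,\qquad\mu=aw\in L^1(\Gamma),\tag{3.8}$$

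where $h\in X$ and $a\ge0$ is measurable on $\Gamma$. Lemmas 3.2(i) and 3.5(ii) give the energy balance

$$\int_{\Gamma_0}\mu\,ds=\int h\,dm.\tag{3.9}$$

We denote the $m$-measurable set $\{|w|>k\}$ by $D_k$ and put $\Delta_k=D_k\cap\Gamma$. For sequences, the dependence of these sets on the index is suppressed.

**LEMMA 3.6.** *Solutions of (3.8) have the following properties.*

(i) *If $a\in L^1(\Gamma)$ and $\eta>0$, then $\ell_\eta=\log(1+w^+/\eta)$ belongs to $H^1(\Omega)$, and*

$$\eta\kappa_{\min}\|\nabla\ell_\eta\|_{L^2}^2+\int_{\Gamma_0}aw^+ds\le\|h^+\|_1+\eta\|a\|_1.\tag{3.10}$$

(ii) *If $M|\Delta_k|\le(1-\theta)/2$, then*

$$\|\mu\|_1\le\frac2{1-\theta}\Big(\|h\|_1+\int_{\Gamma\setminus\Delta_k}|\mu|\,ds\Big).$$

(iii) *Let $(w_n,\mu_n,h_n)$ solve (3.8) with coefficients $a_n\ge0$. Suppose that $(w_n)$ and $(\mu_n)$ are bounded in $X$, that $(h_n)$ converges weakly in $X$, and that $(\mu_n\mathbf 1_{\{|w_n|\le k\}})_n$ is uniformly integrable for each $k$. Then $(\mu_n)$ is uniformly integrable, and $(w_n)$ is relatively compact in $W^{1,q}(\Omega)$.*

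*Proof.* (i) Apply (3.7) with $\beta(s)=s^+/(s^++\eta)$, for which $B(w)=\sqrt\eta\,\ell_\eta$. The assertion follows from

$$aw\beta(w)\ge aw^+-\eta a,\qquad\int_\Gamma P(aw)\beta(w)\,ds\le\int_{\Gamma_{\rm r}}aw^+ds.$$

(ii) Let $\beta(s)$ tend boundedly to $\operatorname{sign}(s)\mathbf 1_{\{|s|>k\}}$ in (3.7). This gives

$$\int_{\Delta_k}|\mu|\,ds\le\int_{D_k}|h|\,dm+\int_{\Delta_k}P|\mu|\,ds.\tag{3.11}$$

By (3.3), the last term is at most $\frac{1+\theta}2\|\mu\|_1$ and can be absorbed.

(iii) The function $\varrho(L)=\sup_n\|Z_L\mu_n\|_1$ is finite and nonincreasing. From (3.11), (3.3), and $|\mu_n|\le L+Z_L\mu_n$, we obtain

$$\|Z_{L'}\mu_n\|_1\le\int_{\Gamma\setminus\Delta_k}Z_{L'}\mu_n\,ds+\int_{D_k}|h_n|\,dm+L\|P1\|_{L^\infty}|\Delta_k|+(\theta+M|\Delta_k|)\varrho(L).$$

Here $m(D_k)\le c/k$ uniformly in $n$. Take the supremum over $n$, and let first $L'$, then $k$, and finally $L$ tend to infinity. The result is $\varrho(\infty)\le\theta\varrho(\infty)$. Thus $\varrho(\infty)=0$, which is uniform integrability.

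Now $w_n=U(h_n-(I-P)\mu_n+\tau w_n)$ is bounded in $W^{1,q}$, so its trace is bounded in $L^q(\Gamma)$. The argument of $U$ is therefore relatively weakly compact in $X$, and Lemma 3.5(iii) applies. ∎

## 4. The semilinear equation

A solution of the state equation with datum $f\in X$ is a function $y\in W^{1,1}(\Omega)$ with trace in $L^4(\Gamma)$ and

$$Ay+(I-P)b(y)=f.\tag{4.1}$$

By Lemma 3.5(i), the weak solutions of [10] with $f=f(u)\in X$ are solutions in this sense. By uniqueness, the operator $S$ below thus extends the one studied there.

**THEOREM 4.1.** *For every $f\in X$, equation (4.1) has exactly one solution $y=S(f)$. The operator $S$ is order preserving. On bounded subsets of $X$, the norms of $S(f)$ in $W^{1,q}(\Omega)$ and $L^4(\Gamma)$ are bounded. If $f_n\rightharpoonup f$ in $X$, then $S(f_n)\to S(f)$ in both norms.*

*Proof.* *Comparison and uniqueness.* Let $y_1,y_2$ be solutions with data $f_1\le f_2$. Then $w=y_1-y_2$ solves (3.8) with $h\le0$ and

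$$a=4\varepsilon\sigma\int_0^1|sy_1+(1-s)y_2|^3\,ds\in L^{4/3}(\Gamma).\tag{4.2}$$

Letting $\eta\to0$ in (3.10) gives $(b(y_1)-b(y_2))^+=0$ on $\Gamma_0$, hence $w^+=0$ there. By (3.10) and Friedrichs' inequality, $\ell_\eta$ remains bounded in $H^1$ as $\eta\to0$. This forces $w^+=0$.

*A priori bounds.* For $n\in\mathbb N\cup\{\infty\}$, put $b_n(s)=\varepsilon\sigma\min\{|s|,n\}^3s$. Let $y$ solve (4.1) with $b_n$ in place of $b$. Lemmas 3.2(ii) and 3.5(ii) give

$$\int_\Omega\kappa|\nabla B(y)|^2dx+\int_{\Gamma_0}b_n(y)\beta(y)\,ds\le\int f\beta(y)\,dm.\tag{4.3}$$

Take $\beta=T_k$ and use $b_n(y)T_ky\ge\varepsilon_{\min}\sigma((T_ky)^2-1)$. Then

$$\|T_ky\|_{H^1}^2\le c\Big(1+\int|f|\,|T_ky|\,dm\Big).\tag{4.4}$$

Hence $|\Delta_k|\le c(1+k\|f\|_1)/k^2$. Lemma 3.6(ii) applies with $k$ a fixed multiple of $1+\|f\|_1$. Since $|y|\le1+c|b_n(y)|$ on $\Gamma$, Definition 3.4 then yields

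$$\|b_n(y)\|_{L^1(\Gamma)}+\|y\|_{W^{1,q}}\le c(1+\|f\|_1)^4,\tag{4.5}$$

with $c$ independent of $n$.

*Existence.* For finite $n$, the variational operator $A+(I-P)b_n:H^1\to(H^1)^*$ is the sum of a bounded linear monotone operator and a strongly continuous one. It is coercive by Lemma 3.2(ii) and $b_n(y)y\ge\varepsilon_{\min}\sigma(y^2-1)$. Bounded, coercive, pseudomonotone operators on $H^1$ are surjective [14, Theorem 27.A]. So there is a solution $y_n$ with datum $T_nf$.

By (4.5) and Lemma 3.6(iii), a subsequence converges in $W^{1,q}$ and $m$-a.e. to some $y$, and $(b_n(y_n))$ is uniformly integrable. Vitali's theorem gives $b_n(y_n)\to b(y)$ in $L^1(\Gamma)$. Hence $y$ solves (4.1).

*Continuity.* The same compactness argument applies to $S(f_n)$, and uniqueness identifies the limit. Convergence of $b(S(f_n))$ in $L^1(\Gamma)$ implies convergence of the traces in $L^4(\Gamma)$. ∎

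Better data give better states. Estimates of the following type are familiar from [5, 10]. We also need continuity at the critical exponent.

**THEOREM 4.2.**

(i) *$S$ maps bounded subsets of $X_{6/5}$ to bounded subsets of $H^1(\Omega)$.*

(ii) *The map $f\mapsto S(f)|_\Gamma$ is continuous from $X_{9/7}$ to $L^6(\Gamma)$.*

(iii) *For $p>3/2$, we have $\|S(f)\|_{L^\infty}\le1+c\|f\|_{X_p}$.*

*Proof.* Part (i) follows from (4.4) as $k\to\infty$. For (iii), take $\beta(s)=\operatorname{sign}(s)T_jZ_ks$ with $k\ge1$ in (4.3), let $j\to\infty$, and apply (3.5).

For (ii), take $\beta(s)=\operatorname{sign}(s)(T_jZ_ks)^2$, and put $v=(T_jZ_ky)^{3/2}$ and $F=\|f\mathbf 1_{\{|y|>k\}}\|_{X_{9/7}}$. Recall that $X_{9/7}=L^{9/7}(\Omega)\times L^{3/2}(\Gamma)$ and that $H^1$ embeds into $L^6(\Omega)$ and $L^4(\Gamma)$. Thus (4.3) gives

$$\|\nabla v\|_{L^2}^2+\|v\|_{L^4(\Gamma_0)}^4\le c\int|f|v^{4/3}dm\le cF\|v\|_{H^1}^{4/3}.$$

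The left-hand side dominates a positive multiple of $\min\{\|v\|_{H^1}^2,\|v\|_{H^1}^4\}$. Hence $\|v\|_{H^1}\le c(F^{3/2}+F^{3/8})$, and $j\to\infty$ yields

$$\int_\Gamma(Z_ky)^6ds\le c(F^6+F^{3/2}).$$

Along a convergent sequence $(f_n)$ in $X_{9/7}$, $F$ tends to zero as $k\to\infty$, uniformly in $n$. So $(|S(f_n)|^6)$ is uniformly integrable on $\Gamma$. Theorem 4.1 and Vitali's theorem conclude the proof. ∎

## 5. Existence of an optimal solution

The weak-to-strong continuity of $S$ replaces the $L^\infty$ bounds used for this purpose in [10].

**THEOREM 5.1.** *Under (A1)–(A3), problem (P) has a global solution.*

*Proof.* By Theorems 4.1 and 4.2(i), the objective is finite on $U_{ad}$. A minimizing sequence is bounded in $L^p(\Omega_s)$, so a subsequence converges weakly to some $\bar u\in U_{ad}$. By Theorem 4.1, the gradients of the states converge in measure to $\nabla S(f(\bar u))$. Fatou's lemma and weak lower semicontinuity of the norm show that $\bar u$ is optimal. ∎

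## 6. The linearized equation

We now solve (3.8) for a given coefficient in one of the classes

$$\mathcal A_N=\big\{a\in L^1(\Gamma):\ a\ge0,\ \|a\|_1\le N,\ |\{x\in\Gamma_0:a(x)\ge1/N\}|\ge1/N\big\},\qquad N\ge1.$$

If $0\le a\in L^1(\Gamma)$ does not vanish a.e. on $\Gamma_0$, then all nonnegative functions near $a$ in $L^1(\Gamma)$ belong to a common class $\mathcal A_N$.

For $a\in L^2(\Gamma)$, the formula

$$\langle L_aw,v\rangle=\int_\Omega\kappa\nabla w\cdot\nabla v\,dx+\int_\Gamma\big((I-P)(aw)\big)v\,ds$$

defines $L_a\in\mathcal L(H^1,(H^1)^*)$, which depends continuously on $a\in L^2(\Gamma)$.

**THEOREM 6.1.** *For $a\in\mathcal A_N$ and $h\in X$, equation (3.8) has a unique solution $w=R(a)h$. The linear operator $R(a)$ is positive, and*

$$\|w\|_{W^{1,q}}+\|aw\|_1\le c_N\|h\|_1.\tag{6.1}$$

*If $a_n\in\mathcal A_N$, $a_n\to a$ in $L^1(\Gamma)$, and $h_n\rightharpoonup h$ in $X$, then $w_n=R(a_n)h_n$ satisfies*

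$$w_n\to w\ \text{ in }W^{1,q}(\Omega),\qquad a_nw_n\to aw\ \text{ in }L^1(\Gamma).\tag{6.2}$$

*If, in addition, $a\in L^2(\Gamma)$, then $L_a$ is an isomorphism and $R(a)=L_a^{-1}$ on $X_{6/5}$.*

*Proof.* Let $w$ be a solution, and let $\eta>0$ satisfy $\eta\ge\|h^+\|_1$. By (3.10) and $\ell_\eta\le w^+/\eta$,

$$\kappa_{\min}\|\nabla\ell_\eta\|_{L^2}^2\le1+N,\qquad\int_{\Gamma_0\cap\{a\ge1/N\}}\ell_\eta\,ds\le N(1+N).$$

The Poincaré and trace inequalities give $\|\ell_\eta\|_{H^1}\le c_N$. If $h\le0$, we may let $\eta\to0$ and obtain $w\le0$. This proves positivity and uniqueness.

For (6.1), normalize $\|h\|_1=1$. The bound on $\ell_1$, applied to $\pm w$, gives $|\Delta_k|\le c_N/\log^2(1+k)$. Since $\int_{\Gamma\setminus\Delta_k}a|w|\,ds\le kN$, Lemma 3.6(ii) yields $\|aw\|_1\le c_N$. By Definition 3.4,

$$\|w\|_{W^{1,q}}\le c_N+c\|w\|_{L^1(\Gamma)}\le c_N+ck+c|\Delta_k|^{1-1/q}\|w\|_{W^{1,q}}.$$

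The last term is absorbed for a large $k$ independent of $a\in\mathcal A_N$.

If $a\in L^2(\Gamma)$, the map $w\mapsto aw$ is compact from $H^1$ to $L^{4/3}(\Gamma)$, as one sees by approximating $a$ with bounded functions. Thus $L_a$ is an injective compact perturbation of $U^{-1}$, and hence an isomorphism.

Next, let $w_n$ be solutions for $(a_n,h_n)$ as in the statement. By (6.1) and $|a_nw_n|\mathbf 1_{\{|w_n|\le k\}}\le ka_n$, Lemma 3.6(iii) applies. Together with Vitali's theorem, it gives (6.2) along a subsequence, with a limit solving (3.8). Uniqueness gives convergence of the whole sequence. The choice $a_n=T_na$, $h_n=T_nh$, $w_n=L_{a_n}^{-1}h_n$ proves existence. ∎

For $C^1$ walls, the solution has finite energy even when $a\notin L^2(\Gamma)$.

**THEOREM 6.2.** *Let $\Gamma_{\rm r}$ be of class $C^1$. For $a\in\mathcal A_N$, $h\in X_{6/5}$, and $w=R(a)h$,*

$$\|w\|_{H^1}+[a|w|]\le c_N\|h\|_{X_{6/5}}.\tag{6.3}$$

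*Suppose that $a_n\in\mathcal A_N$ and $a_n\to a$ in $L^{4/3}(\Gamma)$. If $h_n\to h$ in $X_{6/5}$, or $h_n\rightharpoonup h$ in $X_p$ for some $p>6/5$, then $R(a_n)h_n\to R(a)h$ in $H^1(\Omega)$.*

*Proof.* Suppose first that $w\in H^1$ and that $\mu=aw$ satisfies $[|\mu|]<\infty$. Put $g_k=(|h|+P|\mu|)\mathbf 1_{D_k}$ for $k\ge0$. By Lemma 3.3, $[g_k]<\infty$. Test (3.8) with $v\operatorname{sign}(w)\min\{jZ_kw,1\}$, where $0\le v\in V^\infty$. Dropping a nonnegative term and letting $j\to\infty$ gives

$$\int_\Omega\kappa\nabla Z_kw\cdot\nabla v\,dx+\int_{\Delta_k}|\mu|v\,ds\le\int g_kv\,dm.$$

By truncation, this holds for all nonnegative $v\in H^1$. Taking first $v=Z_kw$ and then arbitrary $v$, we get

$$\|Z_kw\|_{H^1}+[|\mu|\mathbf 1_{\Delta_k}]\le c_*\big([g_k]+\|Z_kw\|_{L^1(\Omega)}\big),\tag{6.4}$$

where $c_*$ depends only on $\Omega$ and $\kappa$. Fix $\gamma=1/(2c_*)$ in Lemma 3.3.

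For bounded $a$, the finiteness assumptions hold by Theorem 6.1. Then (6.4) with $k=0$, Lemma 3.3, and (6.1) give (6.3). For general $a$, apply this to $T_na$ and use (6.2) and Fatou's lemma. In particular, (6.4) holds for every $a\in\mathcal A_N$.

Now let $w_n=R(a_n)h_n$ and $\mu_n=a_nw_n$. Let $\varrho(k)$ be the supremum over $n$ of the left-hand side of (6.4). It is finite and nonincreasing. Since $|\mu_n|\le la_n+|\mu_n|\mathbf 1_{\Delta_l}$, Lemma 3.3 gives

$$[g_k]\le c\|h_n\mathbf 1_{D_k}\|_{X_{6/5}}+cl\|Pa_n\|_{L^{4/3}(\Delta_k)}+c|\Delta_k|^{3/4}+\gamma\varrho(l).$$

For fixed $l$, the first three terms tend to zero as $k\to\infty$, uniformly in $n$. So does $\|Z_kw_n\|_{L^1(\Omega)}$. Hence $\varrho(\infty)\le\varrho(l)/2$ for all $l$, and $\varrho(\infty)=0$.

Finally, $h_n-(I-P)\mu_n$ converges weakly in $X$, while $T_kw_n$ converges boundedly in measure. Therefore

$$\int_\Omega\kappa|\nabla T_kw_n|^2dx=\int\big(h_n-(I-P)\mu_n\big)T_kw_n\,dm\ \longrightarrow\ \int_\Omega\kappa|\nabla T_kw|^2dx.$$

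It follows that $\limsup_n\int\kappa|\nabla w_n|^2\le\int\kappa|\nabla w|^2+c\varrho(k)^2$ for every $k$. Since $w_n\rightharpoonup w$ in $H^1$, the convergence is strong. ∎

## 7. First order necessary optimality conditions

We first differentiate $S$ and then express the derivative of the objective through an adjoint state.

### 7.1. Differentiability of the control-to-state operator

Define

$$\mathcal O=\{f\in X:\ S(f)\text{ does not vanish a.e. on }\Gamma_0\}.$$

This set is open by Theorem 4.1. By (3.9), it contains every $f$ with $\int f\,dm\ne0$. Recall that Hadamard differentiability means $(S(f+t_nh_n)-S(f))/t_n\to S'(f)h$ whenever $t_n\to0$ and $h_n\to h$, with $S'(f)$ bounded and linear.

**THEOREM 7.1.** *Assume (A1) and (A2), and let $1<q<3/2$.*

(i) *On $\mathcal O$, the operator $S:X\to W^{1,q}(\Omega)$ is locally Lipschitz and Hadamard differentiable. With $y=S(f)$, the derivative $w=S'(f)h$ is the unique solution of*

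$$Aw+(I-P)(4\varepsilon\sigma|y|^3w)=h,\qquad|y|^3w\in L^1(\Gamma).$$

*At $f\notin\mathcal O$, $S$ has no directional derivative in $W^{1,1}(\Omega)$ in any direction $h$ with $\int h\,dm\ne0$.*

(ii) *Let $p\le2$. Then $S:\mathcal O\cap X_p\to Y$ is continuously Fréchet differentiable with respect to the norm of $X_p$ in each of the following cases:*

- (a) *$p>1$ and $Y=W^{1,q}(\Omega)$;*
- (b) *$p\ge9/7$ and $Y=H^1(\Omega)$;*
- (c) *$p>3/2$ and $Y=V^\infty$;*
- (d) *$\Gamma_{\rm r}$ is of class $C^1$, $p>6/5$, and $Y=H^1(\Omega)$.*

(iii) *If $\Gamma_{\rm r}$ is of class $C^1$, then $S:\mathcal O\cap X_{6/5}\to H^1(\Omega)$ is locally Lipschitz and Hadamard differentiable.*

*Proof.* Let $a(f_1,f_2)$ be the coefficient (4.2) for $y_i=S(f_i)$. By Theorem 4.1, it depends continuously on $(f_1,f_2)\in X\times X$ with values in $L^{4/3}(\Gamma)$. For $f_1,f_2$ near $f\in\mathcal O$, it lies in a fixed class $\mathcal A_N$, and

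$$S(f_1)-S(f_2)=R(a(f_1,f_2))(f_1-f_2).\tag{7.1}$$

Theorems 6.1 and 6.2 now give the assertions of (i) on $\mathcal O$, and (iii).

Let $f\notin\mathcal O$, and suppose that difference quotients $w_n$ in direction $h$ converge in $W^{1,1}$. They solve (3.8) with coefficients $a_n$ converging in $L^1(\Gamma)$ to a function that vanishes on $\Gamma_0$. By Lemma 3.6(ii) and (iii), $(a_nw_n)$ is bounded in $L^1(\Gamma)$ and uniformly integrable. It tends to zero in measure on $\Gamma_0$, so (3.9) forces $\int h\,dm=0$.

By (7.1), part (ii) follows once $R(a(f_1,f_2))\in\mathcal L(X_p,Y)$ is shown to depend continuously on $(f_1,f_2)\in X_p\times X_p$.

(a), (d) Let $a_n\to a$ in $L^{4/3}(\Gamma)$ within $\mathcal A_N$, and let $\|h_n\|_{X_p}\le1$. Every subsequence of $(h_n)$ has a further subsequence converging weakly to some $h$. Along it, both $R(a_n)h_n$ and $R(a)h_n$ tend to $R(a)h$ in $Y$, by Theorem 6.1 or 6.2. Hence $R(a_n)\to R(a)$ in operator norm.

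(b) By Theorem 4.2(ii), $a(\cdot,\cdot)$ is continuous into $L^2(\Gamma)$. So $R(a)=L_a^{-1}$ is continuous in operator norm.

(c) By Theorem 4.2(iii) and interpolation, $a(\cdot,\cdot)$ is continuous into $L^{12}(\Gamma)$. We have

$$R(a)h=U\big(h-(I-P)(aL_a^{-1}h)+\tau L_a^{-1}h\big).$$

The two boundary terms define operators from $X_p$ to $L^3(\Gamma)$ that depend continuously on $a$. Since $U$ maps $X_p$ and $L^3(\Gamma)$ boundedly into $V^\infty$, the claim follows. ∎

**REMARK 7.2.** The data of [10] satisfy $f(u)\in X_2$ and $\int f(u)\,dm>0$. Thus [10, Theorem 7.1] is contained in case (c) with $p=2$, without its eigenvalue hypothesis.

### 7.2. The adjoint equation

For $a\in\mathcal A_N$ and a functional $\lambda$, the adjoint state $\varphi$ is defined by transposition:

$$\int\varphi h\,dm=\langle\lambda,R(a)h\rangle\qquad\forall h\in L^\infty(m).\tag{7.2}$$

This determines $\varphi$ uniquely. The corresponding variational equation is

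$$\int_\Omega\kappa\nabla\varphi\cdot\nabla v\,dx+\int_\Gamma a\,(\varphi-P^*\varphi)\,v\,ds=\langle\lambda,v\rangle\qquad\forall v\in V^\infty.\tag{7.3}$$

For $a=4\varepsilon\sigma|y|^3$, the term $a(\varphi-P^*\varphi)$ equals $4\sigma|y|^3G^*\varphi$ on $\Gamma_{\rm r}$, as in [10].

**LEMMA 7.3.** *Let $a\in\mathcal A_N$.*

(i) *If $\lambda\in W^{1,q}(\Omega)^*$, then $\varphi$ exists in $V^\infty$ and solves (7.3).*

(ii) *If $a\in L^2(\Gamma)$ and $\lambda\in H^1(\Omega)^*$, then $\varphi$ exists in $H^1(\Omega)$ and solves (7.3).*

(iii) *If $\Gamma_{\rm r}$ is of class $C^1$ and $\lambda\in H^1(\Omega)^*$, then $\varphi$ exists in $L^6(\Omega)\times L^4(\Gamma)$.*

*Proof.* In (ii), take $\varphi=(L_a^*)^{-1}\lambda$. Part (iii) follows from (6.3) by duality.

For (i), let $\varphi_n$ be given by (ii) for the coefficient $T_na$. By (7.2) and (6.1), $(\varphi_n)$ is bounded in $L^\infty(m)$. Inserting $v=\varphi_n$ into (7.3) then bounds it in $H^1$. A subsequence converges weakly in $H^1$ and boundedly $m$-a.e. We pass to the limit in (7.2) by (6.2), and in (7.3) by dominated convergence. ∎

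**THEOREM 7.4.** *Assume (A1)–(A3). Let $\bar u$ be a local solution of (P) in $L^p(\Omega_s)$ with $f(\bar u)\in\mathcal O$, and let $\bar y$ be its state. Let $\varphi$ be the adjoint state for*

$$a=4\varepsilon\sigma|\bar y|^3,\qquad\langle\lambda,v\rangle=\int_{\Omega_g}|\nabla\bar y-z|^{r-2}(\nabla\bar y-z)\cdot\nabla v\,dx.$$

*Then, with $\mathcal P$ denoting the pointwise projection,*

$$\bar u=\mathcal P_{[u_a,u_b]}\Big(-\operatorname{sign}(\varphi)\,|\varphi/\nu|^{1/(p-1)}\Big)\quad\text{a.e. in }\Omega_s.$$

*Proof.* In cases (C1), (C2), and (C3), apply parts (i), (ii)(b), and (iii) of Theorem 7.1, respectively, together with Lemma 7.3. The chain rule and (7.2) give

$$\int_{\Omega_s}(\varphi+\nu|\bar u|^{p-2}\bar u)(u-\bar u)\,dx\ge0\qquad\forall u\in U_{ad}.$$

Hence, for a.e. $x$, the value $\bar u(x)$ minimizes the strictly convex function $s\mapsto\varphi(x)s+\nu|s|^p/p$ on $[u_a(x),u_b(x)]$. This is the stated formula. ∎

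## 8. Counterexamples

The exponents $3/2$ and $6/5$ in Theorem 7.1 are imposed by the states themselves. For constant $\kappa_s$, one can add to a state a function with compact support in $\Omega_s$ that lies in $W^{2,3/2}\setminus L^\infty$, or in $W^{2,p}\setminus H^1$ with $p<6/5$. We now turn to the exponents $1$ and $9/7$.

### 8.1. The exponent 1

Heat concentrated near a point of $\Gamma_0$ is radiated away on the spot, and the linearization does not detect this.

**THEOREM 8.1.** *Assume (A1) and (A2). For no $f\in X$ is $u\mapsto S(f+u)$ Fréchet differentiable at $0$ from $L^1(\Omega_s)$ to $W^{1,1}(\Omega)$.*

*Proof.* By Theorem 7.1(i), we may assume $f\in\mathcal O$. By (3.9), $w^0=S'(f)\mathbf 1_{\Gamma_0}$ does not vanish a.e. on $\Gamma_0$. Define $\lambda\in W^{1,1}(\Omega)^*$ by $\langle\lambda,v\rangle=\int_{\Gamma_0}v\operatorname{sign}w^0\,ds$. Its adjoint state $\varphi\in V^\infty$ satisfies $\int_{\Gamma_0}\varphi\,ds>0$.

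Choose a chart in which $\Omega$ lies above a graph $x_3=\psi(x')$, and a Lebesgue point of $\varphi(x',\psi(x'))$ with value $\varphi_0\ne0$. Let $B_d$ be the disc of small radius $d$ about this point, and $\Sigma_d$ the graph over it. Let $h_d$ be the indicator of $\{x'\in B_d,\ 0<x_3-\psi(x')<d^3\}$, normalized to $\|h_d\|_1=1$. Integration along vertical lines gives

$$\Big|\int_\Omega h_dv\,dx-\frac1{|B_d|}\int_{B_d}v(x',\psi(x'))\,dx'\Big|\le d^{1/2}\|\nabla v\|_{L^2}\qquad\forall v\in H^1.\tag{8.1}$$

In particular, $\langle\lambda,S'(f)h_d\rangle\to\varphi_0$ as $d\to0$.

Let $v_d\in H^1$ minimize

$$\int_\Omega\kappa|\nabla v|^2dx+\int_\Gamma v^2ds+d^{-5/4}\int_{\Sigma_d}(1-v)^2ds.$$

Truncation shows $0\le v_d\le1$, and a cutoff at scale $d$ shows that the minimum is at most $cd$. Hence $v_d\to0$ in $H^1$, and the mean of $(1-v_d)^2$ over $\Sigma_d$ is $O(d^{1/4})$. By (8.1), $\int h_dv_d\,dx\to1$. Moreover, $v_d$ is a nonnegative subsolution of $-\operatorname{div}(\kappa\nabla v)=0$ in $\Omega$. The interior $L^2$–$L^\infty$ estimate [8, Theorem 8.17] therefore gives $\|v_d\|_{L^\infty(\Gamma_{\rm r})}\to0$.

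Fix $t>0$, and put

$$w_d=S(f+th_d)-S(f),\qquad\mu_d=b(S(f+th_d))-b(S(f)).$$

By Theorem 4.1, both are nonnegative, and they are bounded in $L^4(\Gamma)$ and $L^1(\Gamma)$, respectively. Since $v_d=U(d^{-5/4}(1-v_d)\mathbf 1_{\Sigma_d})$, identity (3.6) gives

$$\int\big(th_d-(I-P)\mu_d+\tau w_d\big)v_d\,dm=d^{-5/4}\int_{\Sigma_d}(1-v_d)w_d\,ds=O(d^{1/4}).$$

Consequently, $\int_{\Gamma_0}\mu_dv_d\,ds\to t$. But $\int_{\Gamma_0}\mu_d\,ds=t$ by (3.9), so $\mu_d(1-v_d)\to0$ in $L^1(\Gamma_0)$.

Thus $\mu_d\to0$ in measure on $\Gamma_0$. Since $\mu_d\ge\varepsilon_{\min}\sigma w_d^4/8$, the same holds for $w_d$, and the $L^4$ bound gives $\langle\lambda,w_d\rangle\to0$. For every $t>0$, we have shown that

$$t^{-1}\langle\lambda,\ S(f+th_d)-S(f)-tS'(f)h_d\rangle\to-\varphi_0\ne0\qquad(d\to0).$$

This excludes Fréchet differentiability. ∎

### 8.2. The exponent 9/7

The second example is a chain of highly conducting shells shrinking to a vertex of the cavity. Each shell conducts additional heat to a small hot spot, which radiates a fixed fraction of it to the next shell.

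**THEOREM 8.2.** *Let $3/2<q\le2$, $\Omega=(-3,3)^3$, $\Omega_g=(0,1)^3$, and $\varepsilon=\kappa_g=y_0=1$. There are $\kappa_s$ satisfying (A2), a control $\bar u\in\bigcap_{1\le p<9/7}L^p(\Omega_s)$ with $f=f(\bar u)\in\mathcal O$, and $h\in L^\infty(\Omega_s)$ such that*

$$|t|^{-1}\|S(f+th)-S(f)\|_{W^{1,q}(\Omega_g)}\to\infty\qquad(t\to0).$$

*Proof.* The parameters $\rho\in(0,1/10)$ and $\Lambda\ge1$ are chosen below. In Steps 1 and 2, constants may depend on them.

*Step 1: the geometry.* Let $\kappa_s(x)=\hat\kappa(|x|)$, where $\hat\kappa:(0,\infty)\to[1,\Lambda]$ is smooth and satisfies

$$\hat\kappa(\rho s)=\hat\kappa(s),\qquad\hat\kappa=\Lambda\text{ on }[4\rho,1],\qquad\hat\kappa=1\text{ on }[2,3].$$

Let $C=\{4\rho<|x|<1\}\setminus[0,\infty)^3$, a connected Lipschitz domain. Let $E\subset\{x_1=0\}$ be the disc with center $(0,3,4)$ and radius $1/2$, and $E'$ the concentric disc of radius $1/4$. Let $\Sigma\subset\{x_2=0\}$ be the disc with center $(0.3,0,0.4)$ and radius $0.1$. For $n\ge1$, put

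$$C_n=\rho^nC,\qquad E_n=\rho^{n+1}E,\qquad\Sigma_n=\rho^n\Sigma.$$

Then $\kappa=\Lambda$ on $C_n$, and $E_n,\Sigma_n\subset\partial C_n\cap\Gamma_{\rm r}$.

*Step 2: the reference state.* Take $\zeta\in C_c^\infty(E)$ with $0\le\zeta\le1$ and $\zeta=1$ on $E'$. On the plane $x_1=0$, extend

$$\Lambda^{1/3}\sum_{n\ge1}\rho^{-(n+1)/3}\zeta(x/\rho^{n+1})$$

from the positive quadrant as an odd function of $x_2$ and of $x_3$. Let $\hat y$ be its Poisson integral in $\{x_1>0\}$. It vanishes on $x_2=0$ and on $x_3=0$. Comparison with the Poisson integral of $|x|^{-1/3}$ and rescaled boundary estimates give

$$|D^\alpha\hat y(x)|\le c|x|^{-1/3-|\alpha|},\qquad|\alpha|\le3.$$

By a higher order reflection across $x_1=0$ and a cutoff away from $\overline\Omega_g$, we obtain $\hat y\in C^3(\overline\Omega\setminus\{0\})$ with the same bounds and $\hat y=1$ near $\Gamma_0$.

Its defect in the interface condition is $g=(\kappa_s-1)\partial_n\hat y+(I-K)b(\hat y)$. For $x$ in an open face $F$ of the cube, let $d(x)\le|x|$ be the distance to the edges of $F$. We claim that the tangential derivatives satisfy

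$$|D^\alpha g(x)|\le c|x|^{-4/3}d(x)^{-|\alpha|},\qquad|\alpha|\le2.\tag{8.2}$$

Only $Kb(\hat y)$ requires an argument. For $\xi$ in another face, both $|x-\xi|$ and $n(\xi)\cdot(x-\xi)$ are at least $d(x)$. Hence $|D_x^\alpha\omega|\le c\,\omega\,d^{-|\alpha|}$. Also, $K(|\cdot|^{-4/3})(x)\le c|x|^{-4/3}$: use $K1=1$ on $\{|\xi|\ge|x|/2\}$, and $\omega\le c|x|^{-2}$ on the complement. This proves (8.2).

Let $\tilde d$ be a regularized distance on $F$, so that $d/c\le\tilde d\le d$ and $|D^\alpha\tilde d|\le c\,d^{1-|\alpha|}$. Take $\chi\in C_c^\infty(-1,1)$ equal to one near zero. For each face, define

$$\psi(x-tn)=t\,\chi\big(t/\tilde d(x)\big)\,\frac{g(x)}{\kappa_s(x)},\qquad x\in F,\quad0<t<d(x),$$

and put $\psi=0$ elsewhere. These six regions are disjoint subsets of $\Omega_s$. On them, $|\nabla\psi|\le c|x|^{-4/3}$ and $|D^2\psi|\le c|x|^{-4/3}/d(x)$. Thus $\psi\in H^1(\Omega)$, and on $\Gamma_{\rm r}$ we have $\psi=0$ and $\kappa_s(\partial_n\psi)_s=-g$.

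Set $\bar y=\hat y+\psi$ and $\bar u=-\operatorname{div}(\kappa_s\nabla\bar y)$ in $\Omega_s$. For $1\le p<9/7$,

$$\|\bar u\|_{L^p}^p\le c\int_\Omega|x|^{-7p/3}dx+c\int_{\Gamma_{\rm r}}|x|^{-4p/3}d^{1-p}\,ds<\infty.$$

Since $|\nabla\bar y|\le c|x|^{-4/3}$, neither the origin nor the edges contribute when we integrate by parts. So $\bar y\in H^1$ is a weak solution, and $\bar y=S(f)$. As $\bar y=1$ on $\Gamma_0$, we have $f\in\mathcal O$.

The coefficient $a=4\sigma|\bar y|^3$ vanishes on $\Gamma\cap\{|x|<1\}$ outside the discs $E_n$. On $E_n$ it is at most $4\sigma\Lambda\rho^{-n-1}$, with equality on $\rho^{n+1}E'$.

*Step 3: transfer along the chain.* Let $h=\mathbf 1_{C_1}$, $w=S'(f)h\ge0$, and $Q_n=\int_{E_n}aw\,ds$. For $j\in\mathbb N$, let $v\in H^1$ minimize

$$\int_\Omega\kappa|\nabla v|^2dx+\int_\Gamma v^2ds+\int_{\Gamma\setminus E_n}(T_ja)v^2ds+\int_{E_n}a(1-v)^2ds.$$

Then $0\le v\le1$. Compare $v$ with a radial cutoff that equals one for $3\rho^{n+1}\le|x|\le2\rho^n$ and vanishes outside $2\rho^{n+1}<|x|<3\rho^n$. Its gradient is supported where $\kappa=1$, and it vanishes on $E_i$ for $i\ne n$. Hence the minimum is at most $c_0\rho^n$, with an absolute constant $c_0$. For $\tilde v(x)=v(\rho^nx)$, this gives

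$$\int_C|\nabla\tilde v|^2dx+\sigma\int_{\rho E'}(1-\tilde v)^2ds\le c_0/\Lambda.$$

By the Friedrichs and trace inequalities on $C$, we can choose $\Lambda$, depending only on $\rho$ and $\sigma$, so that the means of $v$ over $C_n$ and $\Sigma_n$ are at least $1/2$ for all $n$ and $j$.

The Euler equation reads $v=U\big(a(1-v)\mathbf 1_{E_n}-(T_ja)v\mathbf 1_{\Gamma\setminus E_n}\big)$. Applying (3.6) to $w=U(h-aw+K(aw)+\tau w)$ yields

$$Q_n=\int\big(h+K(aw)+\tau w\big)v\,dm-\int_{\Gamma\setminus E_n}(a-T_ja)wv\,ds.$$

The last integral tends to zero as $j\to\infty$, since $aw\in L^1(\Gamma)$. For $n\ge2$, scaling gives $\omega\ge c_2\rho^{-2n}$ on $\Sigma_n\times E_{n-1}$, with an absolute constant $c_2>0$. Therefore

$$Q_1\ge|C_1|/2,\qquad Q_n\ge\gamma Q_{n-1},\qquad\gamma:=c_2|\Sigma|/2,$$

and $\gamma$ does not depend on $\rho$ or $\Lambda$.

*Step 4: conclusion.* Let $s=2q/(3-q)>2$. Choose $\rho$ with $\rho^{1-2/s}<\gamma$, and then $\Lambda$ as in Step 3. If $w\in W^{1,q}(\Omega_g)$, its trace lies in $L^s(\Gamma_{\rm r})$, and Hölder's inequality gives

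$$\gamma^{n-1}Q_1\le Q_n\le c\,\rho^{n(1-2/s)}\|w\|_{L^s(\Gamma_{\rm r})}\qquad\forall n.$$

This is impossible. By Theorem 7.1(i), the difference quotients converge to $w$ in $W^{1,1}(\Omega)$ as $t\to0$. Hence no such sequence of quotients is bounded in $W^{1,q}(\Omega_g)$. ∎

**REMARK 8.3.** Under (A1) and (A2), Theorem 8.2 shows that $9/7$ cannot be lowered in Theorem 7.1(ii)(b). It also shows that, for $p<9/7$, case (a) does not extend to any $q>3/2$. We do not decide the endpoint $q=3/2$. Nor do we claim that $9/7$ is optimal for piecewise constant conductivities or for nonnegative controls.
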